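\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[top=2.8cm, bottom=2.8cm, left=2.6cm, right=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}

\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bD}{\mathbf D}
\newcommand{\bP}{\mathbf P}
\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}
\newcommand{\Pinc}{\mathbf P_{\mathrm{inc}}}
\newcommand{\Pfull}{\mathbf P_{\mathrm{full}}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\blkdiag}{blkdiag}

\begin{document}

\title[Lower bounds for arrow-shaped saddle-point systems]{Lower bounds for forward block diagonal preconditioners of arrow-shaped multiple saddle-point linear systems}
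\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study positive definite block diagonal preconditioners that keep the leading block of an arrow-shaped saddle-point matrix with $N\ge2$ arms. Suppose that all the remaining blocks, with at most one exception, are each computed from at most $N-1$ arms. We prove that, in the worst case, the condition number of the preconditioned Schur complement exceeds the optimal block diagonal one by a factor of at least $N-1$. This is exactly the factor guaranteed by the incomplete Schur complement preconditioner, which uses one arm per block. Its optimality does not extend to iteration counts. For every $N\ge3$ we construct matrices on which MINRES terminates in six steps with the full Schur complements, and nearly stagnates for any prescribed number of steps with the incomplete ones, for a suitable right-hand side. No such example exists for $N=2$ with zero trailing diagonal blocks.
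\end{abstract}
\maketitle

\section{Introduction}
This work is concerned with symmetric linear systems whose coefficient matrix has the arrow shape
\begin{equation}\label{arrow}
\mathcal A=\begin{bmatrix}
A_0&B_1^\top&\dots&B_N^\top\\
B_1&-A_1&&\\
\vdots&&\ddots&\\
B_N&&&-A_N
\end{bmatrix}
\equiv\begin{bmatrix}A_0&\bB^\top\\ \bB&-\bA_+\end{bmatrix},\qquad N\ge2,
\end{equation}
with $A_k\in\mathbb R^{n_k\times n_k}$. We call the pair $(A_k,B_k)$, $k\ge1$, the $k$-th \emph{arm}. By an \emph{arrow matrix} we mean a matrix \eqref{arrow} satisfying
\begin{Assumption}\label{ass}
$A_0$ is symmetric positive definite (SPD), $A_1,\dots,A_N$ are symmetric positive semidefinite, and $\bB$ has full row rank.
\end{Assumption}
The dense Schur complement $\bS=\bA_++\bB A_0^{-1}\bB^\top$ is then SPD. A \emph{forward} block diagonal preconditioner for MINRES \cite{PS} has the form
\[
\mathcal P=\blkdiag(A_0,\bP),\qquad \bP=\blkdiag(P_1,\dots,P_N),\qquad P_k\in\mathbb R^{n_k\times n_k}\ \text{SPD}.
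\]
We measure its quality, and the best quality available for the given matrix, by
\[
\kappa(\bP)=\frac{\lambda_{\max}(\bP^{-1}\bS)}{\lambda_{\min}(\bP^{-1}\bS)},\qquad \kappa_*=\min_{\bP}\kappa(\bP).
\]

For block tridiagonal multiple saddle-point matrices, exact Schur complements give eigenvalue bounds that depend only on the number of blocks \cite{SZ}. Arrow matrices, studied for $N=2$ in \cite{BeikBenzi,BradleyGreif}, have no such guarantee \cite[Remark 4]{BradleyGreif}. L.~Bergamaschi and M.~Bergamaschi \cite{BB} recently treated arbitrary $N$ and asked which preconditioner is optimal. They consider two forward choices. The \emph{full} preconditioner $\Pfull$ consists of the Schur complements produced by block elimination. The \emph{incomplete} preconditioner $\Pinc$ has the blocks $A_k+B_kA_0^{-1}B_k^\top$ and ignores all interaction between arms. From an analysis and an experiment with $N=2$ and $\bA_+=0$, they conclude that the incomplete choice is the better one in number of iterations as well as in cost.

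Since $\Pinc$ is the block Jacobi preconditioner of $\bS$, results on optimal scaling apply to it. It is optimal for $N=2$ \cite{ELS}; see \cite[Theorem E.2]{Obzherin} for a recent version for two groups of constraints. In general $\kappa(\Pinc)\le N\kappa_*$, by Demmel's block version \cite{Demmel83,Demmel23} of a theorem of van der Sluis \cite{vdS}. For scalar blocks, Jambulapati et al.\ \cite[Propositions 2 and 3]{JLMST} proved $\kappa(\Pinc)\le\kappa_*^2$ and showed that the square is needed. These results concern one particular preconditioner. They leave open whether the interaction between the arms, which $\Pfull$ uses badly and $\Pinc$ does not use at all, could be put to good use by some other forward recursion.

Our main result is that, in the worst case, it cannot. Call a block $P_k$ \emph{blind} if its computation always leaves at least one arm unread. The unread arm may depend on $k$ and may be selected adaptively. We prove that every way of constructing $\bP$ with $b$ blind blocks satisfies
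\[
\sup_{\mathcal A}\ \frac{\kappa(\bP)}{\kappa_*}\ \ge\ \min\{b,N-1\}.
\]
The bound is best possible for $b\ge N-1$, where $\Pinc$ attains it, and is within one unit of the best possible for every $b$. Thus reading $N-1$ arms per block gives no better guarantee than reading one. The loss also occurs for moderately conditioned matrices, where it is of order $\min\{b,\kappa_*\}$.

Our second result shows that the conclusion of \cite{BB} on iteration counts does not extend beyond two arms. For $N\ge3$ the full preconditioner can need arbitrarily many times fewer iterations than the incomplete one. For $N\ge4$ it can also have a smaller condition number, by a factor approaching $N-1-2/(N-2)$.

The paper is organized as follows. Section \ref{sec:schur} relates MINRES convergence to the preconditioned Schur complement. Section \ref{sec:rules} defines blind blocks and records the upper bounds needed for comparison. The lower bounds are proved in Section \ref{sec:lower}. Section \ref{sec:full} compares the full and the incomplete preconditioners, and Section \ref{sec:conc} draws some conclusions.

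\section{Schur complements and MINRES convergence}\label{sec:schur}
Elimination of the first block of $\mathcal A$ leaves $-\bS$. The full Schur complements $S_1,\dots,S_N$ of \cite{BB} are therefore the pivots of the block factorization
\begin{equation}\label{ldl}
\bS=\mathbf L\,\Pfull\,\mathbf L^\top,\qquad \Pfull=\blkdiag(S_1,\dots,S_N),
\end{equation}
where $\mathbf L$ is block lower triangular with identity diagonal blocks. They have the form $S_k=A_k+B_kA_0^{-1}B_k^\top-\Delta_k$, with a correction $\Delta_k$ depending on $A_0$ and on the first $k$ arms. Dropping the corrections gives $\Pinc$, the block diagonal part of $\bS$.

Let $r_j(\bP)$ be the largest relative residual, over all nonzero right-hand sides, after $j$ steps of MINRES preconditioned with $\mathcal P$. We assume exact arithmetic and a zero initial guess, and use the $\mathcal P^{-1}$-norm, which MINRES minimizes. For a finite set $\Sigma\subset\mathbb R$ let
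\[
E_j(\Sigma)=\min\Big\{\max_{\sigma\in\Sigma}|p(\sigma)|:\ p\text{ real polynomial},\ \deg p\le j,\ p(0)=1\Big\}.
\]
The polynomial bound for MINRES is attained at each step by some right-hand side \cite[Section 3.1]{Greenbaum}, that is,
\begin{equation}\label{sharp}
r_j(\bP)=E_j(\Lambda),\qquad \Lambda\ \text{the spectrum of }\mathcal P^{-1}\mathcal A.
\end{equation}
The following reduction is of a standard kind (compare \cite{FRSW}).

\begin{lemma}\label{lem:minres}
Let $\bA_+=0$, let $\Sigma$ be the spectrum of $\bP^{-1}\bS$, and let $d\ge0$. Then
\begin{enumerate}
\item[(a)] $r_{2d+1}(\bP)\ge E_d(\Sigma)$;
\item[(b)] $r_{2d}(\bP)\le E_d(\Sigma)$ if $\bB$ is square;
\item[(c)] $r_{2d+3}(\bP)\le E_d(\Sigma)$ if $\Sigma\subset(0,2]$.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrix $\mathcal P^{-1}\mathcal A$ is similar to $\left[\begin{smallmatrix}I&\bR^\top\\ \bR&0\end{smallmatrix}\right]$, where $\bR=\bP^{-1/2}\bB A_0^{-1/2}$ and $\bR\bR^\top$ has spectrum $\Sigma$. By the singular value decomposition of $\bR$, the set $\Lambda$ consists of both roots of $\lambda^2-\lambda=\sigma$ for each $\sigma\in\Sigma$, together with $1$ if $\bB$ is not square.

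A polynomial of degree at most $2d+1$ can be written as
\[
p(\lambda)=f(\lambda^2-\lambda)+(1-2\lambda)\,g(\lambda^2-\lambda),\qquad \deg f,\ \deg g\le d.
\]
At the two roots belonging to $\sigma$ we have $1-2\lambda=\pm\sqrt{1+4\sigma}$. The larger of the two values of $|p|$ is thus $|f(\sigma)|+\sqrt{1+4\sigma}\,|g(\sigma)|\ge|(f+g)(\sigma)|$. Since $(f+g)(0)=p(0)$, (a) follows from \eqref{sharp}.

Let $q$ attain $E_d(\Sigma)$. For (b) take $p(\lambda)=q(\lambda^2-\lambda)$. In case (c) we have $\Lambda\subset[-1,2]$, and we multiply this polynomial by $1-\frac32\lambda^2+\frac12\lambda^3$. The cubic equals $1$ at $0$, vanishes at $1$, and has modulus at most $1$ on $[-1,2]$.
\end{proof}

In particular, for $\bA_+=0$ the Chebyshev estimate of the number of iterations grows like $\sqrt{\kappa(\bP)}$. All the examples constructed below have $A_0=I$ and $\bA_+=0$.

\section{Block diagonal preconditioners and their dependence on the arms}\label{sec:rules}
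\subsection{Rules and blind blocks}
Fix $N$. A \emph{rule} is any map which assigns to each arrow matrix with $N$ arms an SPD matrix $\bP=\blkdiag(P_1,\dots,P_N)$. We require no continuity, invariance or bound on the cost. The \emph{loss} of the rule is
\[
\rho=\sup_{\mathcal A}\frac{\kappa(\bP)}{\kappa_*},
\]
where the supremum runs over arrow matrices with $N$ arms and arbitrary block sizes.

\begin{definition}\label{def:blind}
The $k$-th block of a rule is \emph{blind} if one can assign to each $\mathcal A$ an index $j_k(\mathcal A)\in\{1,\dots,N\}$ with the following property. If an arrow matrix $\mathcal A'$ with the same block sizes differs from $\mathcal A$ only in arm $j_k(\mathcal A)$, then $j_k(\mathcal A')=j_k(\mathcal A)$ and $P_k(\mathcal A')=P_k(\mathcal A)$.
\end{definition}

Suppose that $P_k$ is computed by a procedure which knows $A_0$ and the block sizes, reads arms one at a time, decides from what it has seen which arm to read next, and always stops before reading them all. Then $P_k$ is blind: take for $j_k$ the smallest index of an unread arm.

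All $N$ blocks of $\Pinc$ are blind. We call a rule \emph{sequential} if, for given block sizes, $P_k$ depends only on $A_0$ and on the arms $1,\dots,k$. Examples are $\Pfull$ and its variants in which $\Delta_k$ is damped, truncated or otherwise modified using the first $k$ arms. A sequential rule has at least $N-1$ blind blocks.

\subsection{Upper bounds}
The next lemma serves to show that our lower bounds are tight. Its proof is a variant of the arguments in \cite{vdS,Demmel83,JLMST}. Inequalities between symmetric matrices refer to the semidefinite order.

\begin{lemma}\label{lem:upper}
\textup{(a)} $\kappa(\Pinc)\le(N-1)\kappa_*$ for every arrow matrix.

\textup{(b)} For each $b\le N$ there is a rule with at least $b$ blind blocks such that $\kappa(\bP)\le\kappa_*\min\{b+1,\kappa_*\}$ for every arrow matrix.
\end{lemma}
\begin{proof}
By the Cauchy--Schwarz inequality, a positive semidefinite matrix partitioned into $n\times n$ blocks is at most $n$ times its block diagonal part.

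(a) Take a block diagonal $\bD$ with $\bD\preceq\bS\preceq\kappa_*\bD$. Applying the above fact to $\bS-\bD$ and to $\kappa_*\bD-\bS$ gives the two inner inequalities in
\[
\Big(1+\frac{N-1}{\kappa_*}\Big)\bS\preceq\bS+(N-1)\bD\preceq N\Pinc\preceq\bS+(N-1)\kappa_*\bD\preceq\big(1+(N-1)\kappa_*\big)\bS .
\]
The quotient of the two outer constants is at most $(N-1)\kappa_*$, because $1\le(N-1)^2$.

(b) Now scale $\bD$ so that $\bS\preceq\bD\preceq\kappa_*\bS$. Then $\Pinc\preceq\bD\preceq\kappa_*\Pinc$. Take the first $b$ blocks of $\bP$ from $\Pinc$ and the others from $\bD$. We obtain $\bP\preceq\bD\preceq\kappa_*\bS$ and $\bS\preceq\bD\preceq\kappa_*\bP$. Regarding the last $N-b$ arms as a single block, we also obtain $\bS\preceq(b+1)\bP$.
\end{proof}

\section{Lower bounds for the condition number}\label{sec:lower}
Both constructions in this section exploit the same conflict. Rows of different arms that point in nearly the same direction produce a large eigenvalue, and should be given a small weight in $\bP^{-1}$. Rows that take part in an almost exact linear relation produce a small eigenvalue, and should be given a large weight. The example against Jacobi scaling in \cite[Proposition 3]{JLMST} puts the two kinds of rows in separate direct summands, where they are easy to tell apart. We arrange instead that a blind block cannot tell which of its rows are of the second kind.

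\subsection{The exact constant}
Here the location of the linear relation is split among all $N$ arms by additive secret sharing, a standard cryptographic device. The setting in which each party sees all inputs but one is that of multiparty communication complexity \cite{CFL}.

\begin{theorem}\label{thm:main}
Every rule with at least $b\ge1$ blind blocks has loss $\rho\ge\min\{b,N-1\}$. This remains true if the supremum is restricted to matrices with $A_0=I$, $\bA_+=0$ and $n_1=\dots=n_N=\min\{b+1,N\}$.
\end{theorem}
\begin{proof}
Set $m=\min\{b+1,N\}\ge2$ and fix $\gamma\in(0,1)$. Choose a set $\cK$ of $m$ block indices and a bijection $k\mapsto s_k$ from $\cK$ to $\mathbb Z_m$ such that block $k$ is blind whenever $s_k\neq0$. Let $u_i\in\mathbb R^m$, $i\in\mathbb Z_m$, be unit vectors forming a regular simplex, so that $u_i^\top u_{i'}=-1/(m-1)$ for $i\ne i'$. Then
\begin{equation}\label{simplex}
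\sum_iu_i=0,\qquad \lambda_{\max}\Big(\sum_iu_iu_i^\top\Big)=\frac m{m-1}.
\end{equation}
The components of vectors of length $m$ are indexed by $\mathbb Z_m$. We write $e_\ell$ for the coordinate vectors and $\mathbf 1$ for the vector of all ones.

\smallskip\noindent
\textbf{A finite family of matrices.}
For an integer $L\ge1$, let $\cT_L$ be the set of all $t=(t_1,\dots,t_N)$ with $t_k\in\{-L,\dots,L\}^m$ such that
\begin{equation}\label{share}
t_1+\dots+t_N=\mathbf 1-e_\ell\qquad\text{for some }\ell=\ell(t)\in\mathbb Z_m .
\end{equation}
These sets are nonempty and nested, and $|\cT_L|\le(2L+1)^{Nm}$. Since their size does not grow exponentially, we can fix $L\ge2$ with
\begin{equation}\label{interior}
|\cT_{L-1}|\ge(1-\gamma)|\cT_L|.
\end{equation}
Let $\eta,\varepsilon>0$, to be chosen below. To $t\in\cT_L$ we associate the matrix with $A_0=I$, $\bA_+=0$, and $\bB$ defined by its action on $y=(y_1,\dots,y_N)$, $y_k\in\mathbb R^m$:
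\begin{equation}\label{Bdef}
\bB^\top y=\sum_{k=1}^NB_k^\top y_k=
\begin{bmatrix}
\sum_{k\in\cK}\sum_{i\in\mathbb Z_m}y_{k,i}\,u_{i+s_k}\\[.4em]
\sqrt\eta\ (y_k-y_{k+1})_{1\le k<N}\\[.4em]
\sqrt\eta\ \big(\sum_{k=1}^Nt_{k,i}\,y_{k,i}\big)_{i\in\mathbb Z_m}\\[.4em]
\sqrt\varepsilon\ y
\end{bmatrix}.
\end{equation}
The last component guarantees Assumption \ref{ass}. The block $B_k$ depends on $t$ only through $t_k$.

We have $\bS=\bB\bB^\top=\bS_0+\varepsilon I$, where $\bS_0$ is positive semidefinite and independent of $\varepsilon$. If $\bS_0y=0$, the second component of \eqref{Bdef} forces $y_1=\dots=y_N$. By \eqref{share}, the third then forces this common vector to be a multiple of $e_\ell$. For such $y$ the first component also vanishes, by \eqref{simplex}. Hence the kernel of $\bS_0$ is spanned by
\[
z=(e_\ell,\dots,e_\ell),\qquad\text{and}\qquad z^\top\bS z=N\varepsilon .
\]

\smallskip\noindent
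\textbf{An upper bound for $\kappa_*$.}
For $\delta>0$, let $\bD$ be the diagonal matrix whose entry in position $(k,i)$ is $1$ if $i=\ell$ and $k\in\cK$, is $\delta$ if $i=\ell$ and $k\notin\cK$, and is $1/\delta$ if $i\ne\ell$. Zero is a simple eigenvalue of $\bD^{-1/2}\bS_0\bD^{-1/2}$, with eigenvector $\bD^{1/2}z$. First order perturbation theory gives, for each fixed $\eta>0$,
\[
\lim_{\varepsilon\to0}\frac{\lambda_{\min}(\bD^{-1}\bS)}{\varepsilon}=\frac{z^\top z}{z^\top\bD z}=\frac N{m+(N-m)\delta}.
\]
The largest eigenvalue of $\bD^{-1}\bS$ is continuous in $(\eta,\varepsilon)$. At $\eta=\varepsilon=0$ it equals
\[
\lambda_{\max}\Big(\sum_{k\in\cK}u_{\ell+s_k}u_{\ell+s_k}^\top+\delta\sum_{i\ne\ell}\sum_{k\in\cK}u_{i+s_k}u_{i+s_k}^\top\Big)=\big(1+(m-1)\delta\big)\frac m{m-1}.
\]
As $\cT_L$ is finite, we can choose first $\delta$, then $\eta$, and then $\varepsilon$ so small that
\begin{equation}\label{optbound}
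N\varepsilon\,\kappa_*\le(1+\gamma)\frac{m^2}{m-1}\qquad\text{for all }t\in\cT_L .
\end{equation}
From now on $\eta$ and $\varepsilon$ are fixed.

\smallskip\noindent
\textbf{A lower bound for $\kappa(\bP)$.}
Let $\bP$ be the preconditioner that the rule assigns to $t$, and set $w_{k,i}=1/(P_k)_{ii}$. The Rayleigh quotient of $z$ gives
\[
\lambda_{\min}(\bP^{-1}\bS)\le N\varepsilon\Big/\sum_{k\in\cK}w_{k,\ell}^{-1}.
\]
Next take $y_k=w_{k,\ell-s_k}\,e_{\ell-s_k}$ for $k\in\cK$ and $y_k=0$ otherwise, and let $W=\sum_{k\in\cK}w_{k,\ell-s_k}$. Then $y^\top\bP y=W$, while the first component of \eqref{Bdef} equals $Wu_\ell$. Thus $y^\top\bS y\ge W^2$ and $\lambda_{\max}(\bP^{-1}\bS)\ge W$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{rulebound}
N\varepsilon\,\kappa(\bP)\ge\Big(\sum_{k\in\cK}X_k(t)\Big)^2,\qquad X_k(t)=\sqrt{\frac{w_{k,\ell-s_k}}{w_{k,\ell}}},\quad \ell=\ell(t).
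\end{equation}

\smallskip\noindent
\textbf{Averaging.}
We claim that, for each $k\in\cK$, the mean of $X_k$ over $\cT_L$ is at least $1-\gamma$. If $s_k=0$ then $X_k\equiv1$. Otherwise block $k$ is blind. Define the class of $t$ as the set of all $t'\in\cT_L$ which agree with $t$ except possibly in the vector $t_j$, where $j=j_k(t)$. By Definition \ref{def:blind}, both $j_k$ and $P_k$ are constant on a class. In particular, the classes partition $\cT_L$.

By \eqref{share}, a class contains at most one element for each value of $\ell$. Call it complete if all $m$ values occur. The class of any $t\in\cT_{L-1}$ is complete, since $t_j$ can be replaced by $t_j+e_{\ell(t)}-e_{\ell'}$ for any $\ell'$. By \eqref{interior}, the complete classes therefore cover at least a fraction $1-\gamma$ of $\cT_L$. The numbers $w_{k,i}$ do not vary within a class, so the product of the values of $X_k$ on a complete class is
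\[
\prod_{\ell\in\mathbb Z_m}\sqrt{w_{k,\ell-s_k}/w_{k,\ell}}=1 .
\]
Their arithmetic mean is then at least $1$. As $X_k>0$ everywhere, the claim follows.

Consequently some $t\in\cT_L$ satisfies $\sum_{k\in\cK}X_k(t)\ge(1-\gamma)m$. For this $t$, \eqref{optbound} and \eqref{rulebound} give
\[
\frac{\kappa(\bP)}{\kappa_*}\ge\frac{(1-\gamma)^2}{1+\gamma}\,(m-1).
\]
Since $\gamma$ is arbitrary and $m-1=\min\{b,N-1\}$, the theorem is proved.
\end{proof}

\subsection{Matrices with moderate optimal condition number}
The matrices above are nearly singular. At the price of an absolute constant, the lower bound holds at every level of conditioning.

\begin{theorem}\label{thm:scale}
For every rule with at least $b\ge1$ blind blocks and every integer $K\ge1$, there is an arrow matrix with $A_0=I$ and $\bA_+=0$ such that
\[
\kappa_*\le21K,\qquad \kappa(\bP)\ge\tfrac12K\min\{b,K\}.
\]
\end{theorem}
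\begin{proof}
Let $m=\min\{b,K\}$, let $\cK$ be a set of $m$ indices of blind blocks, and set
\[
M=2mN,\qquad \mathcal E=\{(k,j):\ k\in\cK,\ 1\le j\le N,\ j\ne k\},
\]
so that $|\mathcal E|<M/2$. Let $g_i$, $h_{k,i}$ ($i\in\mathbb Z_M$, $k\in\cK$) and $h'_{k,j}$ ($(k,j)\in\mathcal E$) be an orthonormal basis of $\mathbb R^{n_0}$. The matrices of our family are parametrized by an injective map $\iota:\mathcal E\to\mathbb Z_M$ and by shifts $\pi_k\in\mathbb Z_M$, $k\in\cK$. The rows of $\bB$ are the following.
\begin{itemize}
\item For $k\in\cK$, the first $M$ rows of $B_k$ are the vectors $f_{k,i}=g_i+h_{k,i}$, with $f_{k,i}$ in position $i+\pi_k$ modulo $M$.
\item For $(k,j)\in\mathcal E$, the block $B_j$ has a further row $f'_{k,j}=f_{k,\iota(k,j)}+K^{-1/2}h'_{k,j}$, in a fixed position.
\end{itemize}
These rows are linearly independent and no arm is empty. A change of $\iota(k,j)$ affects only arm $j$, and a change of $\pi_k$ affects only arm $k$.

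\smallskip\noindent
\textbf{An upper bound for $\kappa_*$.}
Group the rows according to the vector $g_i$ that they contain. Different groups are orthogonal. Since $\iota$ is injective, a group contains at most one pair $f_{k,\iota(k,j)},f'_{k,j}$. In a linear combination of the rows of a group, let $u,v$ be the coefficients of this pair, with $u=v=0$ if there is none. Let $y_l$ be the other coefficients, of which there are at most $m$, and let $Y=\sum y_l^2$. The squared norm of the combination is
\[
F=\Big(\sum y_l+u+v\Big)^2+Y+(u+v)^2+\frac{v^2}K .
\]
On the one hand, $F\le(2m+1)Y+3(u+v)^2+v^2\le7(mY+u^2+v^2)$. On the other hand, $m\le K$ and $u^2+v^2\le3\big((u+v)^2+v^2\big)$ give $F\ge(mY+u^2+v^2)/(3K)$. The diagonal preconditioner with entry $1$ on the paired rows and $m$ on the others thus shows that $\kappa_*\le21K$.

\smallskip\noindent
\textbf{A lower bound for $\kappa(\bP)$.}
Let $w_{k,i}$ be the reciprocal of the diagonal entry of $P_k$ in the position of $f_{k,i}$, and set
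\[
\overline w_k=\frac1M\sum_iw_{k,i},\qquad \omega_k=\min_{j\ne k}w_{k,\iota(k,j)} .
\]
For fixed $i$, the Rayleigh quotient of the vector with coefficient $w_{k,i}$ on the row $f_{k,i}$, $k\in\cK$, is at least $\sum_kw_{k,i}$. Averaging over $i$ gives $\lambda_{\max}(\bP^{-1}\bS)\ge\sum_k\overline w_k$. The rows $f_{k,\iota(k,j)}$ and $f'_{k,j}$ lie in different arms, and their difference has squared norm $1/K$. Hence $\lambda_{\min}(\bP^{-1}\bS)\le\omega_k/K$ for each $k\in\cK$, and
\[
\kappa(\bP)\ge K\sum_{k\in\cK}\frac{\overline w_k}{\omega_k}.
\]

\smallskip\noindent
\textbf{Averaging.}
It suffices to show that each $\overline w_k/\omega_k$ has mean at least $1/2$ over the family. Fix $k\in\cK$. If a matrix has $j_k=j\ne k$, let its class consist of the matrices obtained by varying $\iota(k,j)$ alone. If it has $j_k=k$, vary $\pi_k$ alone. As before, $j_k$ and $P_k$ are constant on each class, and the classes partition the family.

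In a class of the first kind, the numbers $w_{k,i}$ are constant and $\iota(k,j)$ runs over a set $\mathcal I\subset\mathbb Z_M$ with $|\mathcal I|\ge M/2$. The mean of $\overline w_k/\omega_k$ over the class is at least
\[
\Big(\frac1M\sum_{i\in\mathcal I}w_{k,i}\Big)\Big(\frac1{|\mathcal I|}\sum_{i\in\mathcal I}w_{k,i}^{-1}\Big)\ge\frac{|\mathcal I|}M\ge\frac12 .
\]
In a class of the second kind, $\overline w_k$ is constant. For any fixed $j\ne k$, the number $w_{k,\iota(k,j)}$ runs through the reciprocals of the first $M$ diagonal entries of $P_k$, and the same inequality gives a mean of at least $1$.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:scale}, together with Lemma \ref{lem:upper}, yield the following summary.

\begin{corollary}\label{cor}
Let $N\ge2$ and $1\le b\le N$.
\begin{enumerate}
\item[(a)] Among all rules with at least $N-1$ blind blocks, and in particular among all sequential rules, the smallest loss is exactly $N-1$. The incomplete preconditioner attains it.
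\item[(b)] Among all rules with at least $b$ blind blocks, the infimum of the loss lies between $\min\{b,N-1\}$ and $\min\{b+1,N-1\}$.
\item[(c)] For $\bar\kappa\ge21$, the best bound on $\kappa(\bP)$ that such rules can guarantee for all matrices with $\kappa_*\le\bar\kappa$ is $\bar\kappa\min\{b,\bar\kappa\}$, up to absolute constant factors.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds are those of Lemma \ref{lem:upper}. The lower bounds in (a) and (b) follow from Theorem \ref{thm:main}, and that in (c) from Theorem \ref{thm:scale} with $K=\lfloor\bar\kappa/21\rfloor\ge\bar\kappa/42$.
\end{proof}

\begin{Remark}
Both proofs bound a mean over a finite family which depends on the rule only through the indices of its blind blocks. (In \eqref{rulebound}, the mean of the square is at least the square of the mean.) Exchanging the two averages, as in \cite{Yao}, shows that both theorems hold for the expected value of $\kappa(\bP)$ under a randomized rule whose realizations have $b$ blind blocks in common.
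\end{Remark}

\begin{Remark}
The reverse preconditioner of \cite{BB} is not covered, since it replaces $A_0$ with a block $P_0$ built from all the arms. A bounded condition number does require such a $P_0$. Indeed, let $\bA_+=0$ and let $P_0$ be blind. Replace a row $f$ of its unread arm with $f'+hf$, where $f'$ is a row of another arm and $h\ne0$. This does not change $P_0$. Let $\bR=\bP^{-1/2}\bB P_0^{-1/2}$. The Rayleigh quotients belonging to the row $f'$ and to the difference of the two rows show that, for any block diagonal $\bP$, the condition number of $\bR\bR^\top$ is at least $f'^\top P_0^{-1}f'/(h^2f^\top P_0^{-1}f)$. As $\bR\bR^\top$ is the trailing block of the square of the symmetrically preconditioned arrow matrix, the condition number of the latter is unbounded as $h\to0$.
\end{Remark}

\section{Full versus incomplete Schur complements}\label{sec:full}
The bounds of Section \ref{sec:lower} concern condition numbers, and hence convergence estimates based on eigenvalue intervals. We now compare the two preconditioners of \cite{BB} on the same matrix, in terms of worst-case MINRES residuals.

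\subsection{Double saddle-point linear systems with zero diagonal blocks}
This is the case examined in \cite{BB}. Here $\kappa(\Pinc)=\kappa_*\le\kappa(\Pfull)$, and we show that clustering of the eigenvalues can never give the full preconditioner more than a bounded advantage.

\begin{theorem}\label{thm:two}
If $N=2$ and $A_1=A_2=0$, then $r_{4j+3}(\Pinc)\le r_j(\Pfull)$ for every $j\ge0$.
\end{theorem}
\begin{proof}
Scale $\bS$ symmetrically by $\Pinc^{-1/2}$ and take the singular value decomposition of its off-diagonal block. This splits $\bS$, $\Pinc$ and $\Pfull$ simultaneously into the blocks
\[
\begin{bmatrix}1&c\\c&1\end{bmatrix},\qquad\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad\begin{bmatrix}1&0\\0&1-c^2\end{bmatrix},\qquad 0\le c<1,
\]
and possibly $1\times1$ blocks equal to $1$, which we treat as the case $c=0$. Put $x=1-c^2$. The eigenvalues $\sigma=1\pm c$ of $\Pinc^{-1}\bS$ lie in $(0,2)$ and satisfy $\sigma(2-\sigma)=x$. Those of $\Pfull^{-1}\bS$ are $\mu$ and $1/\mu$, with $0<\mu\le1$ and $\mu+1/\mu=1+1/x$. Setting $g=1-\mu+\mu^2\ge1-\mu$, we have
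\[
x=\mu/g,\qquad 1-x=(1-\mu)^2/g .
\]

Let $d=\lfloor j/2\rfloor$, and denote the two spectra by $\Sigma_{\rm inc}$ and $\Sigma_{\rm full}$. Write a polynomial attaining $E_d(\Sigma_{\rm full})$ as a product of $d$ factors $1-\zeta\mu$, $\zeta\in\mathbb C$. For each factor let $\xi=\operatorname{Re}\zeta$, so that $|1-\zeta\mu|\ge|1-\xi\mu|$. If $\xi\le1$, we replace the factor with $1-x$, which satisfies
\[
0\le1-x\le1-\mu\le1-\xi\mu .
\]
If $\xi>1$, we replace it with $(1-x)\big(1-(\xi+\xi^{-1}-1)x\big)$, whose modulus is
\[
\frac{(1-\mu)^2}{g^2}\,\Big(1-\frac\mu\xi\Big)\,|1-\xi\mu|\le|1-\xi\mu| .
\]
The product of the new factors has degree at most $2d$ in $x$, hence at most $4d$ in $\sigma$, and equals $1$ at $\sigma=0$. Therefore $E_{4d}(\Sigma_{\rm inc})\le E_d(\Sigma_{\rm full})$. By Lemma \ref{lem:minres}(c) and (a),
\[
r_{4j+3}(\Pinc)\le r_{8d+3}(\Pinc)\le E_{4d}(\Sigma_{\rm inc})\le E_d(\Sigma_{\rm full})\le r_{2d+1}(\Pfull)\le r_j(\Pfull).\qedhere
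\]
\end{proof}

\subsection{Three or more arms}
With a third arm no inequality of this type survives. Let $T_d$ be the Chebyshev polynomial of the first kind.

\begin{theorem}\label{thm:three}
For all $N\ge3$, $d\ge1$ and $\tau>0$ there is an arrow matrix with $N$ arms, $A_0=I$, $\bA_+=0$ and $\bB$ square of order $(d+4)N-3$, such that
\begin{enumerate}
\item[(a)] $r_6(\Pfull)=0$;
\item[(b)] $r_{2d+1}(\Pinc)\ge1/T_d(1+4/\tau^2)$, which tends to $1$ as $\tau\to\infty$;
\item[(c)] $\displaystyle\frac{\kappa(\Pinc)}{\kappa(\Pfull)}\ge\Big(N-1-\frac2{N-2}\Big)\Big(\frac{\tau^2}{\tau^2+N}\Big)^3$.
\end{enumerate}
\end{theorem}
\begin{proof}
We take $\bB^\top=U=I+\tau X$, where $X\neq0$ has three properties: it is strictly block upper triangular with respect to the partition into arms, $X^2=0$, and all its nonzero singular values equal $1$.

These properties imply (a). Comparing $\bS=U^\top U$ with \eqref{ldl} shows that $\Pfull=I$. Write $X=\sum_ia_ic_i^\top$, with orthonormal vectors $a_i$ and orthonormal vectors $c_i$. From $X^2=0$ we get $c_i^\top a_l=0$ for all $i,l$. Hence $U$ acts as $\left[\begin{smallmatrix}1&\tau\\0&1\end{smallmatrix}\right]$ on each of the mutually orthogonal planes spanned by $a_i,c_i$, and as the identity on their orthogonal complement. The eigenvalues of $\bS$ are thus $\theta$, $1/\theta$ and possibly $1$, where $\theta>1$ and $\theta+1/\theta=\tau^2+2$. Lemma \ref{lem:minres}(b) with degree $3$ gives (a). Moreover,
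\begin{equation}\label{kfull}
\kappa(\Pfull)=\theta^2\le(\tau^2+2)^2 .
\end{equation}

We build $X$ as a direct sum of smaller matrices with the same three properties, the $k$-th arm of the sum collecting the $k$-th arms of the summands. The spectrum $\Sigma_{\rm inc}$ of $\Pinc^{-1}\bS$ is then the union of the corresponding spectra of the summands. We use three types of summand.

\smallskip\noindent
\textbf{First type.}
Each arm has one row, and $X=e_1(\cos\varphi\,e_2+\sin\varphi\,e_3)^\top\in\mathbb R^{N\times N}$, with $0\le\varphi\le\pi/4$. The matrix $\Pinc^{-1/2}\bS\Pinc^{-1/2}$ is the Gram matrix of the normalized columns of $U$. It is the direct sum of $I_{N-3}$ and
\[
G(\varphi)=\begin{bmatrix}1&\alpha&\beta\\ \alpha&1&\alpha\beta\\ \beta&\alpha\beta&1\end{bmatrix},\qquad
\alpha=\frac{\tau\cos\varphi}{\sqrt{1+\tau^2\cos^2\varphi}},\quad
\beta=\frac{\tau\sin\varphi}{\sqrt{1+\tau^2\sin^2\varphi}} .
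\]
For $\varphi=0$ the eigenvalues are $1-\alpha$, $1$, $1+\alpha$. For $\varphi=\pi/4$ we have $\alpha=\beta$, and $(0,1,-1)^\top$ is an eigenvector with eigenvalue $1-\alpha^2=2/(\tau^2+2)$. This is the middle eigenvalue, because by interlacing the smallest is at most $1-\alpha<1-\alpha^2$ and the largest is at least $1+\alpha$. By continuity, the middle eigenvalue of $G(\varphi)$ takes every value in the interval $\mathcal J=[2/(\tau^2+2),\,1]$.

We include $d+1$ summands of this type, with angles chosen so that the middle eigenvalues are the $d+1$ extremal points of the Chebyshev polynomial of degree $d$ for $\mathcal J$. When normalized to equal $1$ at the origin, that polynomial takes alternately the values $\pm1/T_d(1+4/\tau^2)$ at these points. No polynomial of degree at most $d$ with value $1$ at the origin can be strictly smaller in modulus at all of them, since the difference would have $d$ zeros in $\mathcal J$ and one more at the origin. Hence $E_d(\Sigma_{\rm inc})\ge1/T_d(1+4/\tau^2)$, and Lemma \ref{lem:minres}(a) gives (b).

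\smallskip\noindent
\textbf{Second type.}
We include one summand with one row per arm and $X=(N-1)^{-1/2}e_1(e_2+\dots+e_N)^\top$. The largest eigenvalue of the Gram matrix of the normalized columns of $U$ is at least the sum of the squares of their first components. Therefore
\begin{equation}\label{lmax}
\max\Sigma_{\rm inc}\ge1+(N-1)\frac{\tau^2}{\tau^2+N-1}\ge\frac{N\tau^2}{\tau^2+N}.
\end{equation}

\smallskip\noindent
\textbf{Third type.}
Let $n=N-2$, $v=n^{-1/2}\mathbf 1\in\mathbb R^n$ and $\Pi=I_n-vv^\top$. The last summand has order $2n+1$ and is
\[
X=\begin{bmatrix}0&\Pi&0\\0&0&v\\0&0&0\end{bmatrix}.
\]
Its first $n$ indices belong to arm $1$, the next $n$ belong to the arms $2,\dots,N-1$, one to each, and the last belongs to arm $N$. The three required properties hold, since $\Pi v=0$ and $X^\top X=\blkdiag(0,\Pi,1)$.

For $y=(0,-\tau v,1)$ we find $Uy=(0,0,1)$, so that $y^\top\bS y=1$. Each of the $n$ middle columns of $U$ has squared norm $1+\tau^2(1-1/n)$, and these columns belong to different arms. Hence $y^\top\Pinc y\ge\tau^4(1-1/n)$, and
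\begin{equation}\label{lmin}
\frac1{\min\Sigma_{\rm inc}}\ge\frac{N-3}{N-2}\,\tau^4 .
\end{equation}

Part (c) follows from \eqref{kfull}, \eqref{lmax} and \eqref{lmin}, because $N(N-3)/(N-2)=N-1-2/(N-2)$. The total order of $X$ is $(d+1)N+N+(2N-3)=(d+4)N-3$.
\end{proof}

\subsection{Example}
Take $N=3$, $d=100$ and $\tau=1000$, so that $\mathcal A$ has order $618$. Since $\cosh s\ge1+s^2/2$, we have $T_d(1+4/\tau^2)\le\cosh(\sqrt8\,d/\tau)<1.041$. With the full preconditioner, MINRES finds the exact solution in at most $6$ steps for every right-hand side. With the incomplete one, there is a right-hand side whose relative residual still exceeds $0.96$ after $201$ steps.

For $N=10$, the factor in part (c) tends to $8.75$ as $\tau\to\infty$. By Lemma \ref{lem:upper}, no forward preconditioner can improve on $\kappa(\Pinc)$ by more than the factor $9$. The full preconditioner can therefore realize almost the whole possible gain.

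\section{Conclusions}\label{sec:conc}
We have determined how far the incomplete Schur complement preconditioner of \cite{BB} can be improved while keeping the leading block $A_0$. With respect to the worst-case ratio $\kappa(\bP)/\kappa_*$, no sequential replacement of the corrections $\Delta_k$ improves it at all. A loss $\rho<N-1$ is possible only if at least $N-\rho$ blocks are each allowed to read all the arms. This supports the choice made in \cite{BB} for every $N$.

The comparison on individual matrices is different. With two arms and zero diagonal blocks, a tolerance that the full preconditioner guarantees in $j$ iterations is guaranteed by the incomplete one in $4j+3$. From three arms on, the full preconditioner can need arbitrarily many times fewer iterations. This does not affect the lower cost of forming and applying the incomplete one.

Some questions remain open: the exact minimal loss for $1\le b\le N-2$, which we have located in $[b,b+1]$; the effect of choosing the order of the arms by pivoting, which requires reading them all; and analogues of Theorem \ref{thm:main} for iteration counts.

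\end{document}
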